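\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{Technical Report\\ The Cost of Stabilizing Cooperation in Interference-Aware RAN Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interference-aware channel allocation improves isolation in a sliced radio access network (RAN), provided that competing virtual operators follow one lookup table. A group of operators may do better with a table of its own. This report asks how much must be paid to prevent every such departure. We consider slices that share a common set of channels, with arbitrary nonnegative couplings, and we measure benefit by the interference power saved relative to random allocation. Let $K$ be the smaller of the number of operators and the chromatic number of the interference graph. We prove that the worst-case ratio of the required payout to the saving from full cooperation is $(\kappa+o(1))\ln K$, where $\kappa=4\min_{z>0}(e^z-1)/z^2\approx 6.177$. The upper bound has a counterpart that needs no payments. We also determine, up to closure, all coalitional games that arise in this way: they are the games that satisfy the Bondareva--Shapley inequalities with squared weights. Finally, we show that the same sharp constant governs steady-state delay in the coupled queueing model in the limit of weak interference. The networks that attain the constant are not planar cell layouts.
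\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{AN} slicing lets several mobile virtual network operators (MVNOs) run their own services on the equipment and spectrum of one infrastructure provider (InP). When slices in different cells occupy the same frequencies, the traffic of one MVNO slows down the flows of another. How much it does so depends on which channels the active flows are given.

Hashemian and Ashtiani \cite{HA} modeled this coupling by a network of state-dependent queues and compared two allocation policies. Under the first, each slice picks its active channels at random. Under the second, the MVNOs report their occupancies and follow a common lookup table designed to keep active channels apart. The second policy gave better isolation in their experiments. Its analysis assumes that all MVNOs take part, although the same work stresses that they are competitors.

Participation is not automatic. Take three MVNOs, each with one flow in one of three equally coupled cells, and two channels. Any two MVNOs can avoid each other completely. The third then collides with one of them whatever it does, so three MVNOs save no more than two. However the total saving is divided, some pair would rather leave. To keep all three, the InP must pay out $3/2$ times what the agreement saves. We ask how large this factor can become.

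\subsection{Related Works}
A division of a joint gain that no group wants to leave is said to lie in the core. Bondareva and Shapley \cite{Bon,Sha} characterized the games with a nonempty core by linear inequalities. Shapley and Shubik \cite{SS} showed that market games are exactly the games satisfying these inequalities within every coalition. Bachrach et al.\ \cite{Bac} introduced the cost of stability, the least outside payment that makes the core nonempty. For superadditive games with $V$ players they proved that the payout factor is at most $\sqrt V$, and that this is asymptotically tight. Bounds in terms of tree-like parameters of a graph on the players are also known \cite{BLV}.

Empty cores occur in transmitter cooperation \cite{MSM}. In max-$k$-cut games, where deviating players see the colors of the others, an optimal coloring need not resist coalitions \cite{Gog}. Du et al.\ \cite{Du} found a constant-factor approximate core for a maximum cut game whose values are cut weights. Here the relevant value is the advantage over random allocation, which can be far smaller than the cut weight.

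The closest technical results concern this advantage. Logarithmic bounds for semidefinite relaxations of quadratic programs appear in \cite{NRT,CW}, and Alon et al.\ \cite{AMMN} obtained a bound logarithmic in the chromatic number $\chi$. For two channels and one flow per slice, their theorem implies a payout factor $O(\log\chi)$. It is a statement about signs and does not treat slices that must hold other prescribed numbers of channels. The known semidefinite gaps \cite{AMMN,KO} do not by themselves give a lower bound for our problem, since coalitions generate only special semidefinite solutions.

Several ideas in our proofs are borrowed. Truncating a random solution and charging the error to a simple fallback solution follows \cite{CW}. Imitating a signed quadratic form with nonnegative weights is in the spirit of \cite{KO}. Lemma~\ref{lem:lines} uses the line-counting argument familiar from the planar Kakeya problem \cite{Cor}. Rounding a fractional stable solution given by Scarf's lemma \cite{Sca} is a method used in matching markets \cite{NV}.

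\subsection{Contributions}
We study slices on a common set of channels. Let $V$ be the number of MVNOs, $\chi$ the chromatic number of the interference graph, $K=\min(V,\chi)$, and
\begin{equation}\label{eq:kappa}
\kappa=4\min_{z>0}\frac{e^z-1}{z^2}\approx 6.177,\qquad
\Gamma(K)=\kappa\bigl(\ln K+\ln(2+\ln K)+3\bigr).
\end{equation}
In the first three results, benefit means interference power saved.
\begin{itemize}
\item At every load, a payout factor $\Gamma(K)$ suffices (Theorem~\ref{th:upper}). Without payments, there is a randomized allocation from which no coalition can depart and multiply the saving of each member by more than $\Gamma(K)$ (Theorem~\ref{th:ntu}).
\item The games produced by such networks are characterized, up to closure, by a quadratic form of the Bondareva--Shapley condition (Theorem~\ref{th:char}).
\item Over arbitrary nonnegative couplings, the constant $\kappa$ is optimal, simultaneously in $V$ and in $\chi$ (Theorem~\ref{th:sharp}).
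\item The payout bound and its optimality carry over to steady-state delay in the limit of weak interference (Theorem~\ref{th:delay}).
\end{itemize}
We know of no earlier study of this game.

Section~\ref{sec:model} defines the model. Section~\ref{sec:alloc} constructs the allocations behind the upper bounds, and Section~\ref{sec:worst} gives the characterization and the lower bound. Section~\ref{sec:delay} treats delay, Section~\ref{sec:num} works out the three-cell case, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Slicing Configuration}
There is a finite set $\mathcal S$ of slices, and slice $s$ is leased by MVNO $o(s)\in\V=\{1,\dots,V\}$. An MVNO may lease slices in many cells. As in the symmetric configuration of \cite{HA}, all slices have the same $Q$ channels. In network state $\bn=(n_s)$, slice $s$ holds $n_s$ flows and must activate a set $A_s$ of exactly $b_s=\min(n_s,Q)$ channels. Until Section~\ref{sec:delay} the state is fixed but arbitrary.

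Let $a_{ss'}\ge0$ be the interference power, averaged over user locations, that a flow of $s$ receives when $s'$ is active on its channel. It does not depend on the channel, and $a_{ss}=0$. The total interference at slice $s$ is thus $\sum_{s'}a_{ss'}|A_s\cap A_{s'}|$. The \emph{interference graph} joins $s$ and $s'$ when $a_{ss'}+a_{s's}>0$. Its chromatic number $\chi$ is the frequency reuse factor that would remove all interference.

\subsection{Coalitions and Their Savings}
A \emph{coalition} is a set $T\subseteq\V$. An \emph{allocation} for $T$ is a joint probability distribution of the sets $A_s$ with $o(s)\in T$. A lookup table specifies an allocation in each state. \emph{Random allocation} draws all the sets independently and uniformly.

Applying one uniformly random permutation of the channels to all the sets of a coalition changes none of their overlaps. We therefore assume throughout that each $A_s$ is uniformly distributed. The vector $\xi_s=\mathbf 1_{A_s}-(b_s/Q)\mathbf 1\in\mathbb R^Q$ then has mean zero. For $s\ne s'$, the number of collisions saved relative to random allocation is
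\begin{equation}\label{eq:d}
d_{ss'}=\frac{b_sb_{s'}}{Q}-\E|A_s\cap A_{s'}|=-\E\langle\xi_s,\xi_{s'}\rangle .
\end{equation}
A coalition that leaves draws its channels independently of the other MVNOs, and neither side sees the other's draw before choosing. Hence $d_{ss'}=0$ between a member and an outsider, whatever the outsiders do. For an allocation of $T$ we accordingly set $d_{ss'}=0$ unless both owners are in $T$. The saving of MVNO $i$ and the value of $T$ are
\begin{equation}\label{eq:G}
g_i=\sum_{s:\,o(s)=i}\ \sum_{s'\ne s}a_{ss'}d_{ss'},\qquad
G(T)=\max\sum_{i\in T}g_i\ \ge 0,
\end{equation}
with the maximum over allocations for $T$. We call $G$ the \emph{saving game}. The value $G(\V)$ is achieved by a table that minimizes total interference.

\subsection{Stability of Cooperation}
For a list of nonempty coalitions $T_1,\dots,T_J$, with repetitions allowed, a \emph{packing} is a vector $y\ge0$ such that $\sum_{j:\,i\in T_j}y_j\le1$ for each $i\in\V$. By linear programming duality, the least total payout that gives every coalition its value is
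\begin{equation}\label{eq:P}
P(G)=\min\Bigl\{\sum_i x_i:\ x\ge0,\ \sum_{i\in T}x_i\ge G(T)\ \ \forall T\Bigr\}
=\max\sum_j y_jG(T_j),
\end{equation}
with the maximum over lists and packings. The \emph{payout factor} is $\alpha(G)=P(G)/G(\V)$, taken as $1$ if $G\equiv0$. The core is nonempty exactly when $\alpha=1$. Otherwise the InP must add a subsidy of $(\alpha-1)G(\V)$. Equivalently, $\alpha$ is the least factor by which departure can be limited in profitability when only $G(\V)$ is divided.

\section{A Coalition-Aware Slice Channel Allocation}\label{sec:alloc}
By \eqref{eq:P}, we need one allocation that competes with a packing of overlapping coalitions. In this section each $T_j$ comes with an allocation, whose savings are written $d^j_{ss'}$ and $g^j_i$.

\subsection{Two Basic Allocations}
\begin{lemma}\label{lem:mix}
For every packing $y$, any coalition containing all the $T_j$ has an allocation with $d_{ss'}=\sum_jy_j^2d^j_{ss'}$ for all $s\ne s'$.
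\end{lemma}
\begin{proof}
Draw the $J$ allocations independently. Each slice $s$, independently of everything else, follows draw $j$ with probability $y_j$ for each $j$ with $o(s)\in T_j$. With the remaining probability it uses a fresh uniform set. Two slices of $T_j$ both follow draw $j$ with probability $y_j^2$. If they follow no common draw, their vectors are independent with mean zero and contribute nothing to \eqref{eq:d}.
\end{proof}

In particular, $G$ is monotone and superadditive. Next, every allocation satisfies
\[
d_{ss'}\le m_{ss'}:=\frac{b_sb_{s'}}Q-\max(b_s+b_{s'}-Q,0),
\]
and $m_{ss'}\ge0$. The familiar device of filling the band from opposite ends achieves a fixed share of this bound.

\begin{lemma}\label{lem:ends}
Some allocation for $\V$ has $d_{ss'}\ge m_{ss'}/\chi$ on every edge of the interference graph. If $\chi=2$, it has $d_{ss'}=m_{ss'}$ on every edge.
\end{lemma}
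\begin{proof}
Fix a proper coloring and choose a uniformly random matching of maximum size on the $\chi$ colors. Each matched pair, and the unmatched color if there is one, draws an independent uniform ordering of the channels. Within a pair, slices of one color take their channels from the front and slices of the other from the back. The unmatched color uses the front. An edge saves $m_{ss'}$ if its two colors are matched to each other, and zero otherwise. The former has probability at least $1/\chi$, and probability $1$ if $\chi=2$.
\end{proof}

\subsection{Poisson Sampling of Coalitions}
Lemma~\ref{lem:mix} squares the weights, which is costly when they are small. We therefore first replace the packing by a Poisson sample in which a typical MVNO belongs to $O(\ln K)$ coalitions. Optimizing the sample size against the risk that an MVNO is sampled too often produces $\kappa$.

\begin{prop}\label{prop:round}
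For every packing $y$, some allocation for $\V$ satisfies $d_{ss'}\ge\Gamma(K)^{-1}\sum_jy_jd^j_{ss'}$ on every edge. Consequently, $g_i\ge\Gamma(K)^{-1}\sum_jy_jg_i^j$ for every MVNO $i$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}\label{th:upper}
Every saving game satisfies $\alpha(G)\le\min\{\Gamma(K),\chi\}$. If $\chi\le2$, then $\alpha(G)=1$.
\end{theorem}
\begin{proof}
Take an optimal packing in \eqref{eq:P} and an optimal allocation for each $T_j$. Summing the conclusion of Proposition~\ref{prop:round} over $i$ gives $G(\V)\ge P(G)/\Gamma(K)$. Also $\sum_jy_jd^j_{ss'}\le m_{ss'}$, so $P(G)\le\sum_{s\neq s'}a_{ss'}m_{ss'}$. The other claims now follow from Lemma~\ref{lem:ends}.
\end{proof}

\subsection{Cooperation Without Payments}
Proposition~\ref{prop:round} holds for each MVNO separately, so it is also useful when savings cannot be transferred. We need the following form of Scarf's lemma, due to Aharoni and Fleiner \cite{AF}. Suppose each vertex of a finite hypergraph linearly ranks the edges containing it. Then there is a packing such that every edge $e$ has a vertex at which the edges ranked at least as high as $e$ have total weight $1$. Repeated edges may be allowed by giving each edge a private dummy vertex. If the dummy is the vertex in question, then $e$ has weight $1$ and any of its other vertices serves as well.

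\begin{theorem}\label{th:ntu}
There is an allocation for $\V$ with savings $g_i\ge0$ such that no nonempty coalition $T$ has an allocation with savings $g_i'>\Gamma(K)g_i$ for all $i\in T$.
\end{theorem}
\begin{proof}
Consider first a finite list of coalitions with allocations. Let MVNO $i$ rank the entries containing it by $g_i^j$, breaking ties arbitrarily, and take the packing $y$ described above. Every entry $j$ has a member $i$ with $\sum_ly_lg_i^l\ge g_i^j$. The allocation of Proposition~\ref{prop:round} gives this member $\Gamma(K)g_i\ge g_i^j$, so it resists every departure on the list.

The allocations for $\V$ form a compact set, and those resisting a given departure form a closed subset. By the finite intersection property, one allocation resists all departures. The departure of $\{i\}$ to random allocation shows that $g_i\ge0$.
\end{proof}

\section{Worst-Case Analysis}\label{sec:worst}
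\subsection{Which Games Can Occur}
Lemma~\ref{lem:mix} combines tables without looking inside them, and one might expect a careful planner to do much better. The next result builds networks in which no planner can. Given nonempty coalitions $T_1,\dots,T_J$ and numbers $w_j\in[0,1]$, put
\[
W(T)=\max\Bigl\{\sum_jw_jy_j^2:\ y\text{ is a packing with }y_j=0\text{ unless }T_j\subseteq T\Bigr\}.
\]

\begin{prop}\label{prop:real}
Let $0<\eta\le1/2$. There are a prime $q$ and a set of slices, with owners in $\V$ and symmetric nonnegative couplings, such that
\[
\chi=O\bigl(V(J/\eta)^{15}\bigr),\qquad |\mathcal S|=O\bigl(V^2(J/\eta)^{27}\bigr)
\]
with absolute implied constants, and the following holds. Whenever $q$ divides $Q$ and all $b_s=Q/q$,
\begin{equation}\label{eq:real}
\frac{G(T_j)}Q\ge w_j-2\eta\quad\text{for all }j,\qquad
\frac{G(T)}Q\le(1+2\eta)^3W(T)+\eta\quad\text{for all }T.
\end{equation}
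\end{prop}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\begin{theorem}\label{th:char}
Fix $V$, and let $F\ge0$ be a function on coalitions with $F(\emptyset)=0$. Then $F$ is a pointwise limit of saving games, with any numbers of slices and channels, if and only if
\begin{equation}\label{eq:quad}
F(T)\ge\sum_jy_j^2F(T_j)
\end{equation}
for every coalition $T$, every list of nonempty $T_j\subseteq T$, and every packing $y$.
\end{theorem}
\begin{proof}
Saving games satisfy \eqref{eq:quad} by Lemma~\ref{lem:mix}, and the inequality passes to limits. For the converse, scaling the couplings scales the game, so we may assume $F\le1$. List all nonempty coalitions and set $w_j=F(T_j)$. Then \eqref{eq:quad} gives $W=F$. Divide the couplings of Proposition~\ref{prop:real} by $Q$ and let $\eta\to0$.
\end{proof}

With $y_j$ in place of $y_j^2$, condition \eqref{eq:quad} would say that every subgame has a nonempty core \cite{Bon,Sha}. The worst-case payout factor is therefore the largest gap between a linear and a quadratic objective over the same packings.

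\subsection{The Sharp Constant}
\begin{prop}\label{prop:gap}
Fix $\delta>0$. For all large $V$ there is a list of $J=V^{o(1)}$ nonempty coalitions whose packings satisfy
\[
\max_y\sum_jy_j\ \ge\ (\kappa-\delta)(\ln V)\max_y\sum_jy_j^2 .
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{theorem}\label{th:sharp}
As $K\to\infty$, the supremum of $\alpha(G)$ over saving games with $\min(V,\chi)\le K$ is
\[
(\kappa+o(1))\ln K .
\]
This remains true for the smaller class with symmetric couplings, equal occupancies, $V\le K$, $\chi\le K$ and $|\mathcal S|\le K^2$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Fix $\delta\in(0,1)$ and let $V=\lfloor K^{1-\delta}\rfloor$. Apply Proposition~\ref{prop:real} to the list of Proposition~\ref{prop:gap}, with $w_j=1$ and $\eta=1/\ln V$. Since $J/\eta=V^{o(1)}$, we have $\chi\le K$ and $|\mathcal S|\le K^2$ for large $K$. Using \eqref{eq:P}, \eqref{eq:real} and $W(\V)\ge1$,
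\[
\alpha(G)\ge\frac{(1-2\eta)\max_y\sum_jy_j}{\bigl((1+2\eta)^3+\eta\bigr)W(\V)}
\ge(1-o(1))(\kappa-\delta)(1-\delta)\ln K .
\]
Now let $\delta\to0$.
\end{proof}

\section{Queueing Delay}\label{sec:delay}
We now let the state evolve as in \cite{HA}, so that a table also affects which states occur. Flows arrive at slice $s$ as a Poisson process of rate $\lambda_s>0$ and have exponential sizes. They are blocked when $Q_s^{\max}$ flows are present, where $Q\le Q_s^{\max}<\infty$. Multiply all interference powers by $\varepsilon$. If the set $\Delta$ of other slices is active on its channel, a flow of $s$ completes at rate $c_s(\Delta)$, where
\[
\frac1{c_s(\Delta)}=\Omega_s\int
\biggl[\ln\Bigl(1+\frac{P^{\rm SI}_s(l)}{N_0+\varepsilon\sum_{s'\in\Delta}P^{\rm IN}_{s's}(l)}\Bigr)\biggr]^{-1}\sigma_s(\mathrm dl).
\]
Here $\sigma_s$ is the distribution of user locations and $N_0>0$ is the noise power. Bandwidth and efficiency constants are absorbed into the mean flow size $\Omega_s$ and the signal power $P_s^{\rm SI}$. All powers are bounded, and signal powers are bounded away from zero. Taylor expansion gives
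\begin{equation}\label{eq:taylor}
c_s(\Delta)=c_s^0\Bigl(1-\varepsilon\sum_{s'\in\Delta}\gamma_{ss'}\Bigr)+O(\varepsilon^2),\qquad\gamma_{ss'}\ge0 .
\end{equation}
Every nonnegative matrix $\gamma$ with zero diagonal arises from location-independent powers. In this section the interference graph is that of $\gamma$.

The service rate $\mathrm M_s(\bn)$ is the expected sum of $c_s$ over the channels in $A_s$. For random allocation, \cite{HA} averages over $\Delta$ harmonically instead. That changes only terms of order $\varepsilon^2$, so the result below covers both conventions.

Let $D_s$ be the steady-state mean delay of slice $s$. As for the network delay metric of \cite{HA}, the cost of MVNO $i$ is a weighted sum $\sum_{o(s)=i}\vartheta_sD_s$ with fixed $\vartheta_s\ge0$. Let $G_\varepsilon(T)$ be the largest reduction in its total cost that $T$ can obtain by replacing random allocation with a lookup table based on the occupancies of its own slices. The other MVNOs keep allocating at random.

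\begin{theorem}\label{th:delay}
(i) For each fixed network, $P(G_\varepsilon)\le\Gamma(K)\,G_\varepsilon(\V)+O(\varepsilon^2)$ as $\varepsilon\to0$.

(ii) For each $\delta>0$ and all large $K$, some network with $V\le K$ and $\chi\le K$ has $G_\varepsilon(\V)=\Theta(\varepsilon)$ and $\lim_{\varepsilon\to0}\alpha(G_\varepsilon)\ge(\kappa-\delta)\ln K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

\section{Numerical Results}\label{sec:num}
Consider the three-cell configuration of \cite{HA} with $Q=5$, but give each slice to a different MVNO. Normalize $a_{ss'}=1/2$, so that each collision costs one unit in total. A pair of MVNOs saves $m_{ss'}$. All three do best by spreading their flows as evenly as possible over the channels, which consecutive cyclic placement achieves. For three players, superadditivity reduces \eqref{eq:P} to the larger of $G(\V)$ and half the sum of the pair values. Table~\ref{tab} lists exact values.

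\begin{table}[h]
\centering
\caption{Three cells and five channels, with savings in units of $1/5$}
\label{tab}
\begin{tabular}{ccccccc}
\hline
$\bn$&$G(\{1,2\})$&$G(\{1,3\})$&$G(\{2,3\})$&$G(\V)$&$P(G)$&$\alpha$\\
\hline
$(1,1,1)$&1&1&1&3&3&1\\
$(1,1,4)$&1&4&4&4&$9/2$&$9/8$\\
$(2,2,2)$&4&4&4&7&7&1\\
$(2,2,3)$&4&6&6&6&8&$4/3$\\
$(3,3,3)$&4&4&4&7&7&1\\
\hline
\end{tabular}
\end{table}

A single arrival in state $(2,2,2)$ empties the core. For three MVNOs the same formula gives $\alpha\le3/2$, with equality in the example of the Introduction. A hexagonal layout with interference only between adjacent cells has $\chi\le3$, so $\alpha\le3$ for any number of MVNOs and any loads. The bound $\Gamma$ matters for large systems: $\Gamma(V)$ falls below $\sqrt V$ only when $V$ is of order $10^4$.

\section{Conclusion}\label{sec:conc}
We asked what it costs to hold competing MVNOs to a common interference-aware lookup table. For slices on a common set of channels, the worst-case payout is $(\kappa+o(1))\ln\min(V,\chi)$ times the interference saved, and the same holds for delay as interference becomes weak. The cause is that a coalition's table helps two slices only when both follow it. This squares the weights in the Bondareva--Shapley condition, and Theorem~\ref{th:char} shows that nothing stronger holds in general. Our results do not cover partially overlapping channels or delay under strong interference, and we do not claim that the factor in Theorem~\ref{th:ntu} is optimal.

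\appendices
\section{Proof for Proposition~\ref{prop:round}}\label{app:round}
Write $\bar d_{ss'}=\sum_jy_jd^j_{ss'}$. It suffices to achieve $d_{ss'}\ge\bar d_{ss'}/\Gamma'$ on all edges for some $0<\Gamma'\le\Gamma(K)$. We can then use that allocation with probability $\Gamma'/\Gamma(K)$ and random allocation otherwise.

Let $z_0\approx1.594$ attain the minimum in \eqref{eq:kappa}, and set
\[
L=\ln K+\ln(2+\ln K),\qquad t=\lceil 2L/z_0\rceil,\qquad\theta=\frac{z_0t}{2(e^{z_0}-1)} .
\]
Then $\Gamma(K)=\kappa(L+3)$ and
\begin{equation}\label{eq:tt}
t^2/\theta=\kappa z_0t/2\le\kappa(L+1).
\end{equation}
Let $N_j$ be independent Poisson variables with means $\theta y_j$. The count $Z_i=\sum_{j:\,i\in T_j}N_j$ is Poisson with mean at most $\theta$, so
\[
\Pr(Z_i\ge t)\le e^{\theta(e^{z_0}-1)-z_0t}=e^{-z_0t/2}\le\zeta:=\frac1{K(2+\ln K)} .
\]
We use the Poisson identity $\E[N_jf(N)]=\theta y_j\E f(N+\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector.

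\emph{Case $K=V$.} Let $p_j$ be the probability that $Z_i\le t-1$ for all $i\in T_j$ and $Z_i\le t$ for all other $i$. Then $p_j\ge c:=1-K\zeta>0$. If some $Z_i$ exceeds $t$, use random allocation. Otherwise apply Lemma~\ref{lem:mix} to the list containing $N_j$ copies of entry $j$, each with weight $t^{-1}\sqrt{c/p_j}$. These weights form a packing. Averaging over $N$ gives
\[
d_{ss'}=\sum_j\theta y_jp_j\cdot\frac{c}{t^2p_j}\,d^j_{ss'}=\frac{c\theta}{t^2}\,\bar d_{ss'} .
\]
Since $1/c=1+1/(1+\ln K)$ and $L+1\le2(1+\ln K)$, \eqref{eq:tt} yields $t^2/(c\theta)\le\kappa(L+3)$.

\emph{Case $K=\chi$.} Remove every MVNO with $Z_i>t$ from all the coalitions, restricting their allocations accordingly and discarding empty entries. Apply Lemma~\ref{lem:mix} with $N_j$ copies of entry $j$, each of weight $1/t$. Consider an edge whose slices have owners $i$ and $i'$, possibly equal. Only entries containing both owners contribute. The Poisson identity gives
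\[
d_{ss'}=\frac{\theta}{t^2}\,p\,\bar d_{ss'},\qquad
p=\Pr(Z_i\le t-1,\ Z_{i'}\le t-1)\ge1-2\zeta .
\]
We have $\bar d_{ss'}\le m_{ss'}$ and $m_{ss'}\ge0$. Hence $p\,\bar d_{ss'}\ge\bar d_{ss'}-2\zeta m_{ss'}$, whatever the sign of $\bar d_{ss'}$. Now choose between this allocation and that of Lemma~\ref{lem:ends} with odds $t^2/\theta$ to $2\zeta\chi$. The result satisfies
\[
d_{ss'}\ge\frac{\bar d_{ss'}}{t^2/\theta+2\zeta\chi}
\]
on every edge. Since $2\zeta\chi\le1$, the denominator is at most $\Gamma(K)$.

In both cases the claim about $g_i$ follows from \eqref{eq:G}, because the couplings are nonnegative and vanish off the edges. \qed

\section{Proof for Proposition~\ref{prop:real}}\label{app:real}
Each MVNO will own slices indexed by the points of a finite plane. Coalition $T_j$ is rewarded for assigning channels along the lines of one direction, and a lemma about lines limits how well one assignment can serve several directions.

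Choose a prime $q$ with $J^6/\eta^5\le q\le2J^6/\eta^5$, and put
\[
R=20J^2/\eta,\qquad r=\lceil8RJVq^2/\eta\rceil .
\]
Fix $J$ distinct directions in the affine plane $\mathbb F_q^2$. Each direction partitions the plane into $q$ lines of $q$ points. Two lines of different directions meet in exactly one point. Norms below are Euclidean.

\begin{lemma}\label{lem:lines}
Let $f:\mathbb F_q^2\to[0,1]$, and let $v_j\in\mathbb R^q$ list the averages of $f$ over the lines of direction $j$. Then
\[
\sum_{j=1}^J\|v_j\|\le\frac{1+\eta}{q}\sum_\omega f(\omega)+\frac\eta2 .
\]
\end{lemma}
\begin{proof}
Assume $f\ne0$. Let $e_j=v_j/\|v_j\|$, and let $e_j(\omega)$ be its entry for the line through $\omega$. Then
\[
\sum_j\|v_j\|=\frac1q\sum_\omega f(\omega)\sum_je_j(\omega).
\]
Call a line heavy if its entry in $e_j$ exceeds $\eta/J$. Each direction has at most $(J/\eta)^2$ heavy lines. If $\nu(\omega)$ heavy lines pass through $\omega$, then
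\[
\sum_je_j(\omega)\le\eta+\nu(\omega)\le\eta+1+\binom{\nu(\omega)}2 .
\]
Counting pairs of heavy lines gives $\sum_\omega\binom{\nu(\omega)}2\le\binom J2(J/\eta)^4\le\eta q/2$. The claim follows from $0\le f\le1$.
\end{proof}

\subsection{A Quadratic Form}
For a real array $\phi=(\phi_i(\omega))$ indexed by $i\in\V$ and $\omega\in\mathbb F_q^2$, let $\mu_i=q^{-1}\sum_\omega\phi_i(\omega)$. Let $u_{ij}\in\mathbb R^q$ list the averages of $\phi_i$ over the lines of direction $j$. Write $\bar\mu_j$ and $\bar u_j$ for the averages of $\mu_i$ and $u_{ij}$ over $i\in T_j$. Define
\[
H(\phi)=R\sum_i\mu_i^2+R\sum_j\sum_{i\in T_j}\|u_{ij}\|^2
+\sum_j(R|T_j|+w_j)\bigl(\bar\mu_j^2-\|\bar u_j\|^2\bigr).
\]
The entries of $\bar u_j$ sum to $\bar\mu_j$, so $\bar\mu_j^2-\|\bar u_j\|^2$ is a sum of products of distinct entries. Thus the symmetric matrix of $H$ is entrywise nonnegative. The sum of its entries is
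\begin{equation}\label{eq:H1}
H(\mathbf 1)\le RVq^2+RJVq+J(RV+1)q^2\le4RJVq^2 .
\end{equation}
Define $\rho\ge0$ by $\rho^2=\sum_i\mu_i^2+\sum_j\sum_{i\in T_j}\|u_{ij}-\bar u_j\|^2$. Expanding the squares gives
\begin{equation}\label{eq:Hid}
-H(\phi)=\sum_jw_j\|\bar u_j\|^2-R\rho^2-\sum_j(R|T_j|+w_j)\bar\mu_j^2 .
\end{equation}

Suppose that all entries of $\phi$ lie in $[-1/q,1-1/q]$ and that $\phi_i=0$ for $i\notin T$. We claim that
\begin{equation}\label{eq:Hup}
-H(\phi)\le(1+2\eta)^3W(T).
\end{equation}
Apply Lemma~\ref{lem:lines} to $f=\phi_i+1/q$. Here $q^{-1}\sum f=1+\mu_i$ and $\|u_{ij}-v_j\|=q^{-1/2}\le\eta/(2J)$. Therefore
\[
\sum_j\|u_{ij}\|\le(1+\eta)(1+|\mu_i|)+\eta\le1+2\eta+2\rho .
\]
By the triangle and Cauchy--Schwarz inequalities, for every $i$,
\[
\sum_{j:\,i\in T_j}\|\bar u_j\|\le B:=1+2\eta+3\sqrt J\rho .
\]
So the numbers $\|\bar u_j\|/B$ form a packing, and the terms with $T_j\subseteq T$ contribute at most $B^2W(T)$ to the first sum in \eqref{eq:Hid}. If $T_j\not\subseteq T$, then $u_{ij}=0$ for some $i\in T_j$, so these remaining terms contribute at most $\rho^2$ in total. Finally,
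\[
B^2\le(1+\eta)(1+2\eta)^2+9J(1+1/\eta)\rho^2,\qquad W(T)\le J,\qquad 9J^2(1+1/\eta)+1\le R .
\]
Substituting into \eqref{eq:Hid} proves \eqref{eq:Hup}.

\subsection{The Network}
MVNO $i$ leases the slices $(i,\omega,k)$ for $\omega\in\mathbb F_q^2$ and $1\le k\le r$. The coupling between $(i,\omega,k)$ and $(i',\omega',k')$ is zero if $k=k'$. Otherwise it is the $((i,\omega),(i',\omega'))$ entry of $H$ divided by $r(r-1)$. The index $k$ is a proper coloring, so $\chi\le r$, and $|\mathcal S|=Vq^2r$. This gives the stated sizes.

Let all $b_s=Q/q$. The value $G(T)$ is the maximum of $-\sum_{s,s'}a_{ss'}\langle\xi_s,\xi_{s'}\rangle$ over deterministic choices of the sets of $T$, where we put $\xi_s=0$ for outside slices. Fix such a choice. For channel $h$, let $\phi^{h,k}_i(\omega)=\xi_{(i,\omega,k)}(h)$, and let $\phi^h$ be the average of $\phi^{h,k}$ over $k$. With $H(\cdot,\cdot)$ the bilinear form of $H$, the saving is
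\[
-\sum_{h=1}^Q\frac1{r(r-1)}\sum_{k\ne k'}H(\phi^{h,k},\phi^{h,k'}).
\]
Each bilinear term has absolute value at most $H(\mathbf1)$, and their average over all $r^2$ pairs $(k,k')$ is $H(\phi^h)$. Omitting the pairs with $k=k'$ changes the average by at most $2H(\mathbf1)/r$, which is at most $\eta$ by \eqref{eq:H1}. The saving is thus within $\eta Q$ of $-\sum_hH(\phi^h)$. Together with \eqref{eq:Hup}, this proves the upper bound in \eqref{eq:real}.

For the lower bound, let $T_j$ divide the channels into $q$ groups of size $Q/q$, one for each line of direction $j$. Slice $(i,\omega,k)$ takes the group of the line through $\omega$. For a channel belonging to line $\ell$, we have $\phi_i^h=\mathbf1_\ell-1/q$ if $i\in T_j$ and $\phi_i^h=0$ otherwise. All $\mu_i$ vanish. All $u_{ij'}$ with $j'\ne j$ vanish as well, because every line of direction $j'$ meets $\ell$ once. For $i\in T_j$ we have $u_{ij}=\bar u_j$, with squared norm $1-1/q$. Hence $\rho=0$, and \eqref{eq:Hid} gives $-H(\phi^h)=w_j(1-1/q)\ge w_j-\eta$. Therefore $G(T_j)\ge(w_j-2\eta)Q$. \qed

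\section{Proof for Proposition~\ref{prop:gap}}\label{app:gap}
It suffices to obtain the factor $\kappa(1+\delta)^{-8}\ln V$ for each fixed $\delta\in(0,1)$. Throughout, $V$ is large in terms of $\delta$. Set
\[
L=\ln V,\qquad p=e^{-\sqrt L},\qquad J=\lceil L^2/p\rceil,\qquad\tau=L^{-2/3}.
\]
Put each MVNO into each $T_j$ independently with probability $p$. For fixed $y$, the packing sum at one MVNO is distributed as $Z=\sum_jy_jB_j$, where the $B_j$ are independent Bernoulli variables of mean $p$.

\begin{lemma}\label{lem:tail}
There is $c=c(\delta)>0$ such that, for large $V$, every $y\in[0,1]^J$ with
\begin{equation}\label{eq:bad}
p\sum_jy_j^2\ge\frac{(1+\delta)^6}{\kappa L}
\end{equation}
satisfies $\Pr(Z>1)\ge V^{c-1}$.
\end{lemma}
\begin{proof}
Suppose first that at least $n=\lceil1/(pL^2)\rceil$ coordinates exceed $\tau$. Fix $n$ of them and let $t=\lceil1/\tau\rceil\le n$. If exactly $t$ of the corresponding $B_j$ equal $1$, then $Z>1$. This has probability at least
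\[
(np/t)^t(1-np)\ge\tfrac12L^{-3t}=V^{-o(1)} .
\]

Otherwise, set all coordinates exceeding $\tau$ to zero. This can only decrease $Z$, and it reduces $p\sum y_j^2$ by at most $L^{-2}$. So we may assume
\[
\max_jy_j\le\tau,\qquad v:=p\sum_jy_j^2\ge\frac{(1+\delta)^5}{\kappa L}.
\]
We use Cram\'er's change of measure. Let $\Lambda(\beta)=\ln\E e^{\beta Z}$. Under the law with density $e^{\beta Z-\Lambda(\beta)}$, the $B_j$ are independent with means $pe^{\beta y_j}/(1-p+pe^{\beta y_j})$. Under this law $Z$ has mean $\Lambda'(\beta)$ and variance at most $\tau\Lambda'(\beta)$. If $\Lambda'(0)\ge1+\delta$, Chebyshev's inequality gives $\Pr(Z>1)\ge1/2$. Assume therefore that $\Lambda'(0)<1+\delta$.

For $0\le\beta\le\kappa L$ we have $pe^{\beta y_j}\le\exp(\kappa L^{1/3}-\sqrt L)\le\delta$. Since $e^z\ge z$, this gives $\Lambda'(\beta)\ge\beta v/(1+\delta)$, which exceeds $1+\delta$ at $\beta=\kappa L$. Choose $\beta\in[0,\kappa L]$ with $\Lambda'(\beta)=1+\delta$. We have $\ln(1+x)\ge x/(1+\delta)$ on $[0,\delta]$, and $e^z-1\ge\kappa z^2/4$ for $z\ge0$ by \eqref{eq:kappa}. Hence
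\[
\Lambda(\beta)\ge\frac{p}{1+\delta}\sum_j(e^{\beta y_j}-1)
\ge\frac{\kappa\beta^2v}{4(1+\delta)}\ge\frac{(1+\delta)^4\beta^2}{4L}.
\]
By Chebyshev's inequality, the event $1<Z<1+2\delta$ has probability at least $1/2$ under the new law. Changing back and minimizing the quadratic in $\beta$,
\[
\Pr(Z>1)\ge\tfrac12e^{\Lambda(\beta)-(1+2\delta)\beta}
\ge\tfrac12\exp\Bigl(-\frac{(1+2\delta)^2}{(1+\delta)^4}\,L\Bigr).
\]
The fraction is less than $1$, which proves the lemma.
\end{proof}

The $V$ packing sums are independent. A fixed $y$ satisfying \eqref{eq:bad} is therefore a packing with probability at most $\exp(-V^c)$. There are $(J+1)^J=\exp(V^{o(1)})$ vectors in $[0,1]^J$ whose entries are multiples of $1/J$. With probability tending to $1$, none of them both satisfies \eqref{eq:bad} and is a packing.

Some $T_j$ is empty with probability at most $J(1-p)^V\to0$. By the Chernoff bound, some MVNO lies in more than $(1+\delta)pJ$ coalitions with probability at most $V\exp(-\delta^2L^2/3)\to0$. Fix a list that avoids all three bad events.

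Every packing of this list lies in $[0,1]^J$. Rounding it down to multiples of $1/J$ keeps it a packing and reduces $\sum y_j^2$ by at most $2$. Since $Lp\to0$,
\[
\max_y\sum_jy_j^2\le\frac{(1+\delta)^6}{\kappa Lp}+2\le\frac{(1+\delta)^7}{\kappa Lp}.
\]
The constant vector $y_j=1/((1+\delta)pJ)$ is a packing with sum $1/((1+\delta)p)$. The ratio is thus at least $\kappa(1+\delta)^{-8}L$. \qed

\section{Proof for Theorem~\ref{th:delay}}\label{app:delay}
All error terms in $\varepsilon$ below are for a fixed network and are uniform over lookup tables. At $\varepsilon=0$ the slices are independent birth--death queues, with stationary law $\pi^0$. The generator under any table is within $O(\varepsilon)$ of this irreducible finite generator. Its stationary law is therefore $\pi=\pi^0+O(\varepsilon)$.

Let $\pi_s$ be the marginal law of $n_s$, and let $\bar{\mathrm M}_s(k)=\E_\pi[\mathrm M_s(\bn)\mid n_s=k]$. Balance between the sets $\{n_s<k\}$ and $\{n_s\ge k\}$ gives $\lambda_s\pi_s(k-1)=\bar{\mathrm M}_s(k)\pi_s(k)$. By Little's law,
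\[
D_s=\frac{\sum_{k\le Q_s^{\max}}k\,\omega_k}{\lambda_s\sum_{k<Q_s^{\max}}\omega_k},\qquad
\omega_k=\prod_{l=1}^k\frac{\lambda_s}{\bar{\mathrm M}_s(l)} .
\]
This is a smooth function of the numbers $\bar{\mathrm M}_s(k)$, and it is nonincreasing in each of them. Indeed, dividing $\bar{\mathrm M}_s(k)$ by $z$ multiplies the terms with index at least $k$ by $z$. Then $\lambda_sD_s=(X+zX')/(Y+zY')$ with $X\le kY$ and $X'\ge kY'$, which is nondecreasing in $z$.

For $k\ge1$ define
\[
\psi_s(k)=-\frac{c_s^0}{\pi_s^0(k)}\,\frac{\partial D_s}{\partial\bar{\mathrm M}_s(k)}\bigg|_{\varepsilon=0}\ \ge0 .
\]
Give $\psi_s(0)$ any nonnegative value, which has no effect because $A_s$ is then empty. By \eqref{eq:taylor},
\[
\mathrm M_s(\bn)=c_s^0\Bigl(b_s-\varepsilon\sum_{s'}\gamma_{ss'}\E_{\bn}|A_s\cap A_{s'}|\Bigr)+O(\varepsilon^2),
\]
where $\E_{\bn}$ refers to the allocation used in state $\bn$. The term $b_s$ depends only on $n_s$, and $\pi=\pi^0+O(\varepsilon)$. Conditioning on $n_s$ and expanding $D_s$ therefore gives
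\[
D_s=D_s^0+\varepsilon\sum_{\bn}\pi^0(\bn)\,\psi_s(n_s)\sum_{s'}\gamma_{ss'}\E_{\bn}|A_s\cap A_{s'}|+O(\varepsilon^2),
\]
where $D_s^0$ is the delay without interference.

Let $G^{\bn}$ be the saving game in state $\bn$ with couplings $a_{ss'}=\vartheta_s\psi_s(n_s)\gamma_{ss'}$. Subtract the last expansion from the one for random allocation. The first-order term can then be maximized state by state, and a maximizer for $T$ needs only the occupancies of its own slices. Hence
\begin{equation}\label{eq:first}
G_\varepsilon(T)=\varepsilon\,\bar G(T)+O(\varepsilon^2),\qquad\bar G=\sum_{\bn}\pi^0(\bn)\,G^{\bn}.
\end{equation}

\emph{Part (i).} By \eqref{eq:P}, the functional $P$ is subadditive, positively homogeneous and Lipschitz. The interference graph of each $G^{\bn}$ is a subgraph of that of $\gamma$, and $\Gamma$ is increasing. Theorem~\ref{th:upper} gives
\[
P(\bar G)\le\sum_{\bn}\pi^0(\bn)P(G^{\bn})\le\Gamma(K)\,\bar G(\V),
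\]
and \eqref{eq:first} proves (i).

\emph{Part (ii).} Take the slices, the prime $q$ and the couplings constructed in the proof of Theorem~\ref{th:sharp}, and use those couplings as $\gamma$. For a large integer $N$, set $Q=Q_s^{\max}=Nq$, $\lambda_s=N$ and $c_s^0=\vartheta_s=1$. There is no buffer, so $\bar{\mathrm M}_s(k)=k$ at $\varepsilon=0$. Writing
\[
D_s=\frac{\E_\pi n_s}{\E_\pi n_s+\sum_k\pi_s(k)\bigl(\bar{\mathrm M}_s(k)-k\bigr)}
\]
shows that $\psi_s(k)=1/\E_{\pi^0}n_s$. This constant is the same for all $s$ and $k$. It does not affect $\alpha$, so we divide it out.

Under $\pi^0$, each $n_s$ is a Poisson variable of mean $N$ conditioned to be at most $Nq$. Hence $\E|n_s-N|=o(N)$. Adding a channel to one set $A_s$, or deleting one, changes each $d_{ss'}$ by at most $1$. So $G^{\bn}(T)$ is Lipschitz in $\bn$, with a constant independent of $N$. It follows that
\[
\bar G(T)=G^{(N,\dots,N)}(T)+o(N).
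\]
Thus $\bar G$ satisfies \eqref{eq:real} up to errors that vanish as $N\to\infty$, and in particular $\bar G(\V)\ge\bar G(T_1)>0$. The calculation in the proof of Theorem~\ref{th:sharp}, with a small enough parameter there, gives $\alpha(\bar G)\ge(\kappa-\delta)\ln K$ once $K$ and then $N$ are large. Fix such an $N$. By \eqref{eq:first}, $G_\varepsilon(\V)=\Theta(\varepsilon)$ and $\alpha(G_\varepsilon)\to\alpha(\bar G)$. \qed

\begin{thebibliography}{99}
\bibitem{HA} S.~A. Hashemian and F.~Ashtiani, ``Technical report: Analytical modeling and improvement of interference-coupled RAN slicing,'' arXiv:2208.07045, 2022.
\bibitem{Bon} O.~N. Bondareva, ``Some applications of linear programming methods to the theory of cooperative games,'' \emph{Problemy Kibernetiki}, vol.~10, pp.~119--139, 1963.
\bibitem{Sha} L.~S. Shapley, ``On balanced sets and cores,'' \emph{Naval Res. Logist. Quart.}, vol.~14, pp.~453--460, 1967.
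\bibitem{SS} L.~S. Shapley and M.~Shubik, ``On market games,'' \emph{J. Econ. Theory}, vol.~1, pp.~9--25, 1969.
\bibitem{Bac} Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, and J.~S. Rosenschein, ``The cost of stability in coalitional games,'' in \emph{Proc. SAGT}, 2009, arXiv:0907.4385.
\bibitem{BLV} N.~Bousquet, Z.~Li, and A.~Vetta, ``Coalition games on interaction graphs: A horticultural perspective,'' arXiv:1502.07713, 2015.
\bibitem{MSM} S.~Mathur, L.~Sankar, and N.~B. Mandayam, ``Coalitions in cooperative wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~7, 2008, arXiv:0804.3421.
\bibitem{Gog} H.~Gogoi, ``Social optimality does not imply coalitional stability in unweighted max-$k$-cut games,'' arXiv:2610.04948, 2026.
\bibitem{Du} D.~Du, Q.~Fang, B.~Liu, T.~Lu, and C.~Wu, ``Full characterization of core for nonlinear optimization games,'' arXiv:2601.13124, 2026.
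\bibitem{NRT} A.~Nemirovski, C.~Roos, and T.~Terlaky, ``On maximization of quadratic form over intersection of ellipsoids with common center,'' \emph{Math. Program.}, vol.~86, pp.~463--473, 1999.
\bibitem{CW} M.~Charikar and A.~Wirth, ``Maximizing quadratic programs: Extending Grothendieck's inequality,'' in \emph{Proc. IEEE FOCS}, 2004, pp.~54--60.
\bibitem{AMMN} N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor, ``Quadratic forms on graphs,'' \emph{Invent. Math.}, vol.~163, pp.~499--522, 2006.
\bibitem{KO} S.~Khot and R.~O'Donnell, ``SDP gaps and UGC-hardness for Max-Cut-Gain,'' \emph{Theory Comput.}, vol.~5, pp.~83--117, 2009.
\bibitem{Cor} A.~C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol.~99, pp.~1--22, 1977.
\bibitem{Sca} H.~E. Scarf, ``The core of an $N$ person game,'' \emph{Econometrica}, vol.~35, pp.~50--69, 1967.
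\bibitem{NV} T.~Nguyen and R.~Vohra, ``Near-feasible stable matchings with couples,'' \emph{Amer. Econ. Rev.}, vol.~108, pp.~3154--3169, 2018.
\bibitem{AF} R.~Aharoni and T.~Fleiner, ``On a lemma of Scarf,'' \emph{J. Combin. Theory Ser. B}, vol.~87, pp.~72--80, 2003.
\end{thebibliography}
\end{document}
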